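\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Exact D-optimal designs for the Mitscherlich function\\ at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heidari, Manju, IJzerman-Boon and van den Heuvel determined the best design with three stimuli for the Mitscherlich function when the response is from an exponential family. We allow any number of stimuli. For Gaussian, Poisson, Binomial, Negative Binomial and Gamma responses, and for variance functions $\mu^p$ with $0\le p\le2$, we determine all exact D-optimal designs for every sample size $n\ge3$. They divide the observations as equally as possible over one unique triple of stimuli. For every $p>2$ the same holds when $n$ is large or divisible by three, but it can fail for the Inverse Gaussian distribution at $n=4$. For every $p<0$, three stimuli can be too few even in large samples.
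\end{abstract}

\section{Introduction}

Many experiments in chemistry, biology and pharmacology relate a response $y$ to a stimulus $x$ through a non-linear curve. The Mitscherlich function $\mathbb E(y|x)=\beta_1+\beta_2x^{\beta_3}$ is one such curve. It contains a linear and a log-linear relation as special cases, which makes it suitable for validating measurement systems. These studies are often small, so it matters how a given number $n$ of observations is best placed.

For normal responses with constant variance, D-optimal designs were derived in \cite{BL,HC,DKBB}. Heidari et al.\ \cite{H} treated the exponential family with canonical link $g$, restricting attention to designs with three stimuli $L\le x_1<x_2<x_3\le U$. They proved that $x_1=L$ if $g'\ge0\ge g''$, that $x_3=U$ if also $\mu g''+2g'\ge0$, and that $x_2$ solves an explicit equation. They did not show that this solution is unique, and they left designs with more stimuli as an open problem. The Inverse Gaussian distribution, and the Binomial distribution with large means, were handled by a grid search.

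Two general lines of work bear on this problem. The first concerns approximate designs, in which replication numbers are replaced by real weights. Under Chebyshev-type conditions, \cite{Y,DM,YS} bound the number of support points and \cite{HYS} proves uniqueness. This settles the exact problem only when $n$ is divisible by three. The second line concerns exact designs. Salaevskii \cite{S} showed for polynomial regression that nearly equal replication of the approximate optimum is optimal for large $n$. Gaffke and Krafft \cite{GK} proved this for all $n$ in unweighted quadratic regression; see also \cite{G,CH}. We know of no result for all $n$ for the Mitscherlich function, even under normality.

Here we give such a result. It covers every distribution to which the three theorems of \cite{H} apply in their examples, and also the Binomial distribution on its whole range. The proof assigns each observation at random to one of three stimuli, or discards it, in such a way that the expected determinant does not decrease.

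Section 2 describes the model and the criterion. Section 3 states the results and applies them to the usual distributions. Section 4 compares them with earlier work and gives two extensions, and Section 5 concludes. The proofs are in the appendices.

\section{Statistical model}

Let $y_1,\dots,y_n$ be independent responses at stimuli in $[L,U]$, with $0\le L<U<\infty$. The stimuli need not be distinct. The responses belong to an exponential family with mean $\mu=\beta_1+\beta_2x^{\beta_3}$ and variance $\phi V(\mu)$, where $\beta_1\ge0$, $\beta_2,\beta_3>0$ and $V=1/g'$. We assume that $V$ is positive and smooth on the closed range of means $[\mu_L,\mu_U]$. In terms of $V$, the conditions of \cite{H} read $0\le\mu V'(\mu)\le2V(\mu)$.

\subsection{Fisher information}

Put
\[
t=\beta_2x^{\beta_3},\quad a=\beta_2L^{\beta_3},\quad b=\beta_2U^{\beta_3},\quad v(t)=V(\beta_1+t),\quad D=t\frac{d}{dt}.
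\]
From now on we identify a stimulus with its value $t\in[a,b]$. One observation has information matrix $\nabla\mu\nabla\mu^T/(\phi v(t))$ for $\boldsymbol\beta$. The gradient $\nabla\mu$ is a fixed non-singular linear transformation of $f(t)=(1,t,t\log t)^T$, where $0\log0=0$. The scores for $\boldsymbol\beta$ and $\phi$ are orthogonal \cite{H}, so the criterion for $\boldsymbol\beta$ is the same whether or not $\phi$ is known.

Every function in the span of $1,t,t\log t$ is affine, strictly convex or strictly concave on $[0,\infty)$. A non-zero one therefore has at most two zeros. For a triple $t_1<t_2<t_3$ there are thus unique $l_1,l_2,l_3$ in this span with $l_i(t_j)=\delta_{ij}$. The functions $l_1$ and $l_3$ are strictly convex and $l_2$ is strictly concave. Hence
\begin{equation}\label{signs}
l_1(0)>0,\quad l_2(0)\le0\le l_3(0),\quad l_1'(t_1)<0,\quad l_3'(t_3)>1/t_3 .
\end{equation}
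Let $u(t)$ be the vector with components $u_i(t)=l_i(t)\sqrt{v(t_i)/v(t)}$. It is a fixed linear transformation of $f(t)/\sqrt{v(t)}$, and $u(t_i)$ is the $i$th unit vector.

\subsection{D-optimality criterion}

An \emph{exact design} $s_1,\dots,s_n\in[a,b]$ is (locally) D-optimal if it maximizes the determinant of the information matrix among all designs of size $n$. Equivalently, it maximizes the determinant of $M=\sum_ju(s_j)u(s_j)^T$. An \emph{approximate design} is a probability measure on $[a,b]$, with $M$ the integral of $uu^T$.

An exact design is \emph{balanced} on a triple if it uses only these three stimuli and its replication numbers differ by at most one. It then has $|M|=\Pi(n)$, where $\Pi(n)$ is the largest product of three non-negative integers with sum $n$.

The criterion of \cite{H} is
\begin{equation}\label{three}
\det[f(t_1),f(t_2),f(t_3)]^2\big/\{v(t_1)v(t_2)v(t_3)\}.
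\end{equation}
Its logarithmic derivative in $t_i$ is $-\kappa_i/v(t_i)$, where
\[
\kappa_i=v'(t_i)-2v(t_i)l_i'(t_i),
\]
and $\kappa_1=+\infty$ if $t_1=0$. We call a triple \emph{stationary} if $\kappa_1\ge0=\kappa_2\ge\kappa_3$, with $\kappa_1=0$ if $t_1>a$ and $\kappa_3=0$ if $t_3<b$. Every maximizer of \eqref{three} is stationary. The equation $\kappa_2=0$ is the equation for $x_2$ in Theorem 3 of \cite{H}.

\section{D-optimal designs}

The main result uses a condition that is linear in $V$. Define
\[
Z(z)=\frac{v(a+z)-v(a)\{1-z/(b-a)\}^2}{z^2},\qquad0<z\le b-a.
\]
The condition is
\begin{equation}\label{condA}
\Big(-z\frac d{dz}\Big)^jZ(z)\ge0\qquad\text{for }j=1,2,3,4\text{ and }0<z\le b-a.
\end{equation}

\begin{thm}\label{main}
Assume \eqref{condA} and let $t_1=a$, $t_3=b$. Then $\kappa_2=0$ has exactly one solution $t_2\in(a,b)$. For every $n\ge3$, an exact design of size $n$ is D-optimal if and only if it is balanced on $(a,t_2,b)$. Equal weights on this triple give the only D-optimal approximate design.
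\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

Thus a fourth stimulus always lowers the attainable determinant, and the optimal stimuli do not depend on $n$.

\begin{cor}\label{classes}
Condition \eqref{condA}, and hence the conclusion of Theorem \ref{main}, holds for
\begin{enumerate}
\item[(a)] every polynomial $V$ of degree at most two with $2V(\mu_L)+(\mu_U-\mu_L)V'(\mu_L)\ge0$, in particular every one that is concave or non-decreasing on $[\mu_L,\mu_U]$;
\item[(b)] $V(\mu)=\mu^p$ with $0\le p\le2$;
\item[(c)] $V(\mu)=\mu^3$ when $\mu_U\le3\mu_L$;
\item[(d)] every positive linear combination of these functions.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix A.
\end{proof}

When the variance grows faster than $\mu^2$, the largest optimal stimulus can be smaller than $U$. The next theorem covers this case.

\begin{thm}\label{fast}
Assume that $V(\mu)=\mu^p$ with $p>2$, or that
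\begin{equation}\label{condB}
v'''(t)+3tv^{(4)}(t)+t^2v^{(5)}(t)\ge0\qquad\text{on }[a,b].
\end{equation}
Then there is exactly one stationary triple, and equal weights on it give the only D-optimal approximate design. There is also an $n_0$ such that, if $n\ge n_0$ or $n$ is divisible by three, an exact design of size $n$ is D-optimal if and only if it is balanced on this triple.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\begin{cor}\label{explicit}
Let $V(\mu)=\mu^p$ with $p=2+\delta>2$, and let $L=0$, $\beta_1>0$. Let $T$ be the unique root in $T>\max(1,2/\delta)$ of
\[
e^T=\frac{(T+1)(\delta T+2)}{(T-1)(\delta T-2)},\qquad\text{and put}\quad
t_2^*=\frac{2\beta_1(T-1)}{\delta T+2},\quad t_3^*=\frac{2\beta_1(T+1)}{\delta T-2}.
\]
If $b\ge t_3^*$, the triple of Theorem \ref{fast} is $(0,t_2^*,t_3^*)$. Otherwise it has $t_1=0$ and $t_3=b$.
\end{cor}
\begin{proof}
Since $v'>0$, \eqref{signs} gives $\kappa_1>0$, so $t_1=0$. With $T=\log(t_3/t_2)$ we have $l_2=t\log(t_3/t)/(t_2T)$ and $l_3=t\log(t/t_2)/(t_3T)$. The equations $\kappa_2=\kappa_3=0$ become
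\[
pt_2/(\beta_1+t_2)=2(1-1/T),\qquad pt_3/(\beta_1+t_3)=2(1+1/T),
\]
which are equivalent to the stated formulas. The root $T$ is unique because the right-hand side of its equation decreases from $+\infty$. This triple is stationary if $t_3^*\le b$. Otherwise $\kappa_3=0$ is impossible, so $t_3=b$.
\end{proof}

The last theorem shows that the restrictions in Theorems \ref{main} and \ref{fast} cannot simply be dropped.

\begin{thm}\label{limits}
Let $L=0$.
\begin{enumerate}
\item[(i)] For the Inverse Gaussian distribution with $b\ge t_3^*$ and $n=4$, every D-optimal exact design has four distinct stimuli.
\item[(ii)] Let $V(\mu)=\mu^p$ with $p<0$, and $\beta_2=\beta_3=U=1$. For some $\beta_1>0$, no approximate design with three stimuli is D-optimal.
\item[(iii)] Let $V(\mu)=\mu^2/(1+\lambda\mu)$, $\beta_1=e^{-12}$ and $\beta_2=\beta_3=U=1$. For some $\lambda>0$, no approximate design with three stimuli is D-optimal, although $0\le\mu V'\le2V$.
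\end{enumerate}
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

Hence, for $V(\mu)=\mu^p$, three stimuli suffice for approximate D-optimality at all parameter values if and only if $p\ge0$.

\subsection{Examples}

\textbf{Gaussian, Poisson and Gamma Distribution:} Here $V$ is $1$, $\mu$ or $\mu^2$. By Corollary \ref{classes}, the stimuli tabulated in \cite{H} are optimal among all designs for every $n\ge3$.

\medskip\noindent
\textbf{Negative Binomial Distribution:} With known shape $k$ we have $V=\mu+\mu^2/k$, and Corollary \ref{classes} applies. The canonical link is $\log\{\mu/(\mu+k)\}$. The equation for $t_2$ therefore involves $k$ and differs from the Poisson equation used for this distribution in \cite{H}.

\medskip\noindent
\textbf{Binomial Distribution:} The function $V=\mu(1-\mu/N)$ is concave. Both $L$ and $U$ are therefore optimal whenever $0<\mu_L<\mu_U<N$, and the restriction $\mu\le N/2$ of \cite{H} is not needed. Corollary \ref{classes} also covers the hyperbolic secant family, and thus all six families with a quadratic variance function \cite{Mo}.

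\medskip\noindent
\textbf{Tweedie Distributions:} These have $V=\mu^p$ \cite{J}. Theorem \ref{main} covers the compound Poisson--Gamma range $1<p<2$, as well as overdispersed counts with $V=\mu+c\mu^p$, $c>0$, $1\le p\le2$. Theorem \ref{fast} covers all $p>2$.

\medskip\noindent
\textbf{Inverse Gaussian Distribution:} For $p=3$ we find $T\approx2.693$. With $L=0$ the optimal stimuli are
\[
x_1=0,\qquad x_2\approx(0.72\,\beta_1/\beta_2)^{1/\beta_3},\qquad x_3\approx(10.65\,\beta_1/\beta_2)^{1/\beta_3},
\]
provided that $x_3\le U$. This agrees with the grid search in \cite{H}. Condition \eqref{condB} holds for every cubic $V$ with a positive leading coefficient.

\section{Relations to Earlier Work and Extensions}

\subsection{Existing Results}

The proof of Theorem \ref{fast} combines the sufficiency half of the Kiefer--Wolfowitz theorem \cite{KW} with a count of zeros. For polynomial $V$ this is the standard Chebyshev argument, and the statements about approximate designs are then close to what the methods of \cite{DM,YS,HYS} give. Fractional powers need more. The operator $D(D-1)^2(D-2)^3$ annihilates the entries of $ff^T$, but applied to $(1+t)^p$ it gives a function that changes sign when, for instance, $p=1.5$ or $p=2.1$.

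The step from approximate designs to large $n$ follows the idea of \cite{S}, in the arithmetic--geometric mean form of \cite{GK,G}. Theorem \ref{main} is proved differently, by bounding each term of the Cauchy--Binet expansion by a permanent.

\subsection{Heteroscedasticity}

Heidari et al.\ \cite[Section 4.2]{H} also apply their theorems to $y\sim N(\mu,\sigma^2\mu)$ with $\sigma^2$ known. The information then has the form above, with $1/V=1/(2\mu^2)+1/(\sigma^2\mu)$. Up to a constant this is Theorem \ref{limits}(iii) with $\lambda=2/\sigma^2$. So in that model the best design with three stimuli need not be D-optimal, and the conditions of \cite{H} cannot replace \eqref{condA}.

\subsection{Other Mean Functions}

For quadratic $V$ the signs of $\beta_2$ and $\beta_3$ are irrelevant, provided that $L>0$ when $\beta_3<0$. With $t=|\beta_2|x^{\beta_3}$ the function $v$ is still quadratic, and the inequality in Corollary \ref{classes}(a) is symmetric in the two endpoints. This includes the saturating curve of \cite{BL}.

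Theorem \ref{main} also holds for the Michaelis--Menten curve $\mu=\beta_1+t$, with $t=\beta_2x/(\beta_3+x)$ and $f=(1,t,t^2)^T$. Its proof uses the function $t\log t$ only through Lemma \ref{gamma}. For $t^2$ one takes $r=t+a$, so that $\Gamma=1/(t-a)$, and the lemma is immediate. For constant $V$ this recovers the theorem of \cite{GK}.

\section{Summary and Discussion}

For quadratic variance functions of the usual distributions, and for powers $\mu^p$ with $0\le p\le2$, the exact D-optimal design problem for the Mitscherlich function is now solved for every sample size. One uses $L$, $U$ and the unique root of one equation, and replicates them as equally as possible. For $p>2$ a single triple is still optimal for approximate designs and for large samples.

Some questions remain. Condition \eqref{condA} is sufficient, and we do not claim that it is necessary. The number $n_0$ in Theorem \ref{fast} depends on the parameters and is not explicit. In particular, we do not know whether $n=4$ is the only exception for the Inverse Gaussian distribution.

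\section*{Appendix A}

This appendix contains one lemma and the proof of Corollary \ref{classes}. For $t>a$ put
\[
r=\frac{t\log t-a\log a}{t-a},\qquad S=\log(t-a).
\]
The function $r$ is strictly increasing in $t$. We regard $\Gamma=dS/dr$ as a function of $r$.

\begin{lem}\label{gamma}
We have $\Gamma>0$, $\Gamma'\le0$, $\Gamma\Gamma''\ge(\Gamma')^2$ and $\Gamma'''\le0$.
\end{lem}
\begin{proof}
If $a=0$, then $\Gamma=1$. For $a>0$ put $s=\log(t/a)$, $\xi=s/(1-e^{-s})>1$ and $\zeta=s/(e^s-1)\in(0,1)$. Then $r=\log a+\xi$, $\xi-\zeta=s$ and $dr/dt=(1-\zeta)/(t-a)$. Hence $\Gamma=1/(1-\zeta)>1$ and
\[
d\zeta/dr=1-\Gamma s/\xi=-(\Gamma-1)(\xi-1)/\xi.
\]
Write $d=\xi-1$, $G=\Gamma^3-\Gamma^2$ and $G_1=3\Gamma^2-2\Gamma$. Repeated differentiation gives
\[
\Gamma'=-\frac{Gd}{\xi},\qquad\Gamma''=\frac{G(G_1d^2-1)}{\xi^2},
\]
\[
\Gamma'''=-\frac{G\{(15\Gamma^4-20\Gamma^3+6\Gamma^2)d^3-3G_1d-2\}}{\xi^3}.
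\]
Next,
\[
(\cosh s-1)(\xi+\zeta+\xi\zeta-3)=s\sinh s+\tfrac12s^2-3(\cosh s-1)=\sum_{j\ge2}\frac{(2j-3)s^{2j}}{(2j)!}.
\]
Thus $\xi+\zeta+\xi\zeta\ge3$, which is equivalent to $1/d\le\Gamma-\frac12$. It follows that
\[
\Gamma\Gamma''-(\Gamma')^2=G\Gamma\{2\Gamma(\Gamma-\tfrac12)d^2-1\}/\xi^2\ge0.
\]
Finally, the expression in braces in $\Gamma'''$, divided by $d^3$, is at least
\[
15\Gamma^4-20\Gamma^3+6\Gamma^2-3G_1(\Gamma-\tfrac12)^2-2(\Gamma-\tfrac12)^3
=(\Gamma-1)(6\Gamma^3-\Gamma^2-\tfrac14\Gamma-\tfrac14),
\]
which is positive.
\end{proof}

\subsection*{Proof of Corollary \ref{classes}}

In case (a), $Z$ is a constant plus $\{v'(a)+2v(a)/(b-a)\}/z$, so \eqref{condA} holds. If $v$ is concave, then $(b-a)v'(a)\ge v(b)-v(a)>-v(a)$, so the coefficient is positive.

In case (c), $Z$ is a constant plus $z+c/z$, where $c=3\mu_L^2+2\mu_L^3/(b-a)\ge4\mu_L^2\ge z^2$. This gives \eqref{condA}. Case (d) follows by linearity.

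In case (b),
\[
Z(z)=\text{constant}+\frac{2v(a)}{(b-a)z}+\int_0^1\frac{p(\mu_L+\theta z)^{k}}z\,d\theta,\qquad k=p-1\le1.
\]
After rescaling $z$, it suffices to show that $(-D)^j\{(1+t)^k/t\}=t^{-1}(1-D)^j(1+t)^k$ is non-negative for $j=1,\dots,4$. Put $\nu=t/(1+t)$. For every real $k$ we have $(1-D)^j(1+t)^k=(1+t)^kP_j(\nu)$, where
\begin{equation}\label{P}
\begin{aligned}
P_1&=1-k\nu,&P_3&=1-k\nu-k(1-k)(2-k)\nu^3,\\
P_2&=1-k\nu-k(1-k)\nu^2,\quad&P_4&=1-k\nu-k(1-k)\nu^2N(\nu),
\end{aligned}
\end{equation}
and $N(\nu)=\{1-(2-k)\nu\}^2+(2-k)\nu^2$. If $k\le0$, all terms are non-negative. If $0\le k\le1$, then $N$ is convex with $N(0)=1\le N(1)$. Hence $P_j(\nu)\ge P_j(1)=(1-k)^j\ge0$. \qed

\section*{Appendix B}

Both proofs use the following fact.
\begin{quote}
$(*)$ If $\|u(t)\|<1$ for all $t\in[a,b]\setminus\{t_1,t_2,t_3\}$, then equal weights on the triple give the only D-optimal approximate design.
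\end{quote}
Indeed, every approximate design then has $|M|\le(\operatorname{tr}M/3)^3\le1/27$. Equality forces the support to be the triple and the weights to be equal.

\subsection*{Proof of Theorem \ref{main}}

With $t_1=a$ and $t_3=b$, criterion \eqref{three} is positive for $t_2\in(a,b)$ and vanishes at both ends. So $\kappa_2=0$ has a solution. Let $t_2$ be \emph{any} solution. Its uniqueness will follow from the description of the optimal designs.

\medskip\noindent\emph{Step 1: coordinates.} Put $w=\{r(b)-r(t)\}/\{r(b)-r(t_2)\}$. This is a decreasing affine function of $r$, with $w=1$ at $t_2$ and $w=0$ at $b$. The function $(t-a)w$ lies in the span of $1,t,t\log t$, so $l_2=(t-a)w/(t_2-a)$. For $a<t<b$ define
\[
\eta=\frac{b-t}{(b-t_2)l_2},\qquad\chi=\frac{t-a}{(t_2-a)l_2}=\frac1w,\qquad W=\frac{v(t)}{v(t_2)l_2^2}.
\]
All three equal $1$ at $t_2$. Define also the positive constants
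\[
\alpha=\frac{v(a)(b-t_2)^2}{v(t_2)(b-a)^2},\qquad\gamma=\frac{v(b)(t_2-a)^2}{v(t_2)(b-a)^2}.
\]
Interpolation gives $b-t=(b-a)l_1+(b-t_2)l_2$ and $t-a=(t_2-a)l_2+(b-a)l_3$. Therefore
\begin{equation}\label{u}
u(t)=W^{-1/2}\big(\sqrt\alpha\,(\eta-1),\ 1,\ \sqrt\gamma\,(\chi-1)\big)^T.
\end{equation}
Write $\tilde Z(w)=Z(t-a)$, so that $\tilde Z(0)=v(b)/(b-a)^2$. The definition of $Z$ gives
\begin{equation}\label{W}
W=\alpha\eta^2+\gamma\chi^2+\frac{(t_2-a)^2}{v(t_2)}R(w),\qquad R(w)=\frac{\tilde Z(w)-\tilde Z(0)}{w^2}.
\end{equation}

\medskip\noindent\emph{Step 2: $\eta$ is increasing and log-convex in $w$.} Regard $q=1/(t-a)=e^{-S}$ as a function of $w$. Its derivative $q'(w)$ is a positive multiple of $\Gamma e^{-S}$. By Lemma \ref{gamma}, $\log\Gamma-S$ is convex and decreasing in $r$, so $q'$ is log-convex and increasing in $w$. Now $\eta$ is a positive multiple of
\[
\frac{q(w)-q(0)}w=\int_0^1q'(\theta w)\,d\theta.
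\]
It inherits both properties, log-convexity by H\"older's inequality.

\medskip\noindent\emph{Step 3: $R$ is convex.} Let $Z_j$ be the $j$th derivative of $Z$ with respect to $S$. Condition \eqref{condA} says that $(-1)^jZ_j\ge0$. By Lemma \ref{gamma}, $dZ/dr=Z_1\Gamma\le0$ and
\[
\frac{d^4Z}{dr^4}=Z_4\Gamma^4+6Z_3\Gamma^2\Gamma'+Z_2\{3(\Gamma')^2+4\Gamma\Gamma''\}+Z_1\Gamma'''\ge0.
\]
Hence $\tilde Z'\ge0$ and $\tilde Z^{(4)}\ge0$. The function
\[
E(w)=w^4R''(w)=w^2\tilde Z''-4w\tilde Z'+6\{\tilde Z-\tilde Z(0)\}
\]
has $E(0)=0$, $E'(0)=2\tilde Z'(0)\ge0$ and $E''=w^2\tilde Z^{(4)}\ge0$. So $E\ge0$.

\medskip\noindent\emph{Step 4: a probability vector.} Let $\Phi(z)=z^2-1-2\log z$ for $z>0$. This function decreases to $\Phi(1)=0$ and then increases. For all $z,\tilde z>0$,
\begin{equation}\label{pair}
\Phi(z)+\Phi(\tilde z)-(z-\tilde z)^2=2\{z\tilde z-1-\log(z\tilde z)\}\ge0.
\end{equation}
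Put $H=W-1-\alpha\Phi(\eta)-\gamma\Phi(\chi)$. By \eqref{W},
\[
H=\frac{(t_2-a)^2}{v(t_2)}R(w)+2\alpha\log\eta-2\gamma\log w+\alpha+\gamma-1,
\]
which is strictly convex in $w$ by Steps 2 and 3. At $t_2$ we have $H=0$, and $dH/dt=dW/dt=\kappa_2/v(t_2)=0$ because $\Phi'(1)=0$. Thus $H>0$ for $t\ne t_2$. It follows that
\[
(\pi_0,\pi_1,\pi_2,\pi_3)=W^{-1}\big(H,\ \alpha\Phi(\eta),\ 1,\ \gamma\Phi(\chi)\big)
\]
is a probability vector for each $t\in(a,b)$, with $\pi_0(t)>0$ unless $t=t_2$. By \eqref{u} and \eqref{pair} with $\tilde z=1$, we have $\|u\|^2\le1-\pi_0$. The statement about approximate designs now follows from $(*)$.

\medskip\noindent\emph{Step 5: a bound for three observations.} We claim that for $a<s_1\le s_2\le s_3<b$,
\begin{equation}\label{perm}
\det[u(s_1),u(s_2),u(s_3)]^2\le\sum_{\tau}\pi_{\tau(1)}(s_1)\pi_{\tau(2)}(s_2)\pi_{\tau(3)}(s_3),
\end{equation}
where $\tau$ runs over the permutations of $\{1,2,3\}$. Let $\eta_j,\chi_j$ be the values at $s_j$, and put $A_j=\Phi(\eta_j)$ and $B_j=\Phi(\chi_j)$. After cancelling $\alpha\gamma/\prod_jW(s_j)$, the claim becomes
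\[
\{(\eta_1-\eta_2)(\chi_3-\chi_2)-(\eta_2-\eta_3)(\chi_2-\chi_1)\}^2\le\sum_{j\ne k}A_jB_k.
\]
Since $\eta$ decreases and $\chi$ increases in $t$, both products on the left are non-negative. The left-hand side is thus at most the larger of their squares. By \eqref{pair} it is at most the larger of
\[
(A_1+A_2)(B_2+B_3)\qquad\text{and}\qquad(A_2+A_3)(B_1+B_2).
\]
Each of these consists of $A_2B_2$ and three distinct terms $A_jB_k$ with $j\ne k$. We bound $A_2B_2$ by a term that is not yet used.

If $s_2\le t_2$, then $A_2\le A_1$ and $B_2\le B_1$. We bound $A_2B_2$ by $A_2B_1$ in the first product and by $A_1B_2$ in the second. If $s_2\ge t_2$, then $A_2\le A_3$ and $B_2\le B_3$, and we use $A_3B_2$ and $A_2B_3$, respectively. This proves \eqref{perm}.

\medskip\noindent\emph{Step 6: random assignment.} Take $s_1,\dots,s_n\in(a,b)$. Independently for each $j$, give observation $j$ the label $i\in\{0,1,2,3\}$ with probability $\pi_i(s_j)$. Let $K_i$ be the number of labels equal to $i$. The product $K_1K_2K_3$ counts the sets of three observations that carry the labels $1,2,3$. Hence the Cauchy--Binet formula and \eqref{perm} give
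\[
|M|=\sum_{j<k<m}\det[u(s_j),u(s_k),u(s_m)]^2\le\mathbb E(K_1K_2K_3).
\]
Always $K_1K_2K_3\le\Pi(n)$, and $K_1K_2K_3\le\Pi(n-1)$ if observation $j$ has label $0$. So for each $j$,
\[
|M|\le\Pi(n)-\pi_0(s_j)\{\Pi(n)-\Pi(n-1)\}.
\]
By continuity of $u$, this remains true when observations other than $s_j$ lie at $a$ or $b$. For $n\ge3$ we have $\Pi(n)>\Pi(n-1)$. Every design with an observation outside $\{a,t_2,b\}$ therefore has $|M|<\Pi(n)$. A design on $\{a,t_2,b\}$ has $|M|=n_1n_2n_3$, the product of its replication numbers, and this equals $\Pi(n)$ exactly when the design is balanced. \qed

\subsection*{Proof of Theorem \ref{fast}}

A stationary triple exists because \eqref{three} attains its maximum. Take any stationary triple and put
\[
Q=\sum_iv(t_i)l_i^2,\qquad F=v-Q=v\,(1-\|u\|^2).
\]
Then $F(t_i)=0$ and $F'(t_i)=\kappa_i$. We show that $F>0$ at all other points of $[a,b]$.

\medskip\noindent\emph{Step 1: the coefficients of $Q$.} Write
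\[
Q=C_0+t(C_1+C_2\log t)+t^2P(\log t),
\]
with $P$ a polynomial of degree at most two and $C_0>0$. The function $K=\sum_iv(t_i)l_i(0)l_i$ equals $C_0+\frac12t(C_1+C_2\log t)$. By \eqref{signs} we have $K(t_1)>0$ and $K(t_2)\le0\le K(t_3)$, so $K$ is not concave. Together with $K(t_2)<C_0$ this gives
\begin{equation}\label{C}
C_2>0,\qquad C_1+C_2\log t_2<0.
\end{equation}
With $\omega=(1-D)^3v'$ we have
\[
\Psi:=(D-1)^3F'=C_1-2C_2+C_2\log t-\omega,\qquad D\Psi=C_2-D\omega.
\]

\medskip\noindent\emph{Step 2: $D\Psi>0$ at every positive zero of $\Psi$ in $[a,b]$.} In general $D\omega=-t^2(v'''+3tv^{(4)}+t^2v^{(5)})$, so the claim is clear under \eqref{condB}.

Now let $V=\mu^p$, $\delta=p-2>0$ and $k=1+\delta$. If $\beta_1=0$, then $D\omega=-pk\delta^3t^k<0$. Otherwise we rescale so that $v=(1+t)^p$. Put $\rho=1/(1+t)$ and $\nu=1-\rho$. By \eqref{P},
\[
\omega=p(1+t)^k\{1-k\nu+k\delta(1-\delta)\nu^3\},\qquad D\omega=-pk\delta\nu^2(1+t)^kJ,
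\]
where
\begin{align*}
J&=1-3(1-\delta)\nu+(1-\delta)(2-\delta)\nu^2\\
&=\delta^2-(1-\delta)(1-2\delta)\rho+(1-\delta)(2-\delta)\rho^2.
\end{align*}
The first form shows that $J>0$ for $\delta\ge1$, and the second shows it for $\frac12\le\delta\le1$.

It remains to treat $0<\delta<\frac12$. Put $m=(1-\delta)(1-2\delta)\rho-\delta^2$, so that $-J\le m$. Using $\nu^3\ge1-3\rho$, we find
\[
1-k\nu+k\delta(1-\delta)\nu^3\ge k(1-3\delta+3\delta^2)\rho-\delta^3\ge km.
\]
Wherever $D\omega>0$ we therefore have $m>0$, and so
\begin{equation}\label{growth}
t<\delta^{-2},\qquad D\omega\le\delta\omega.
\end{equation}

Suppose that $\Psi(t^*)=0$ and $D\Psi(t^*)\le0$ for some positive $t^*\in[a,b]$. Then $D\omega(t^*)\ge C_2>0$, and \eqref{growth} and \eqref{C} give
\[
C_2/\delta\le\omega(t^*)<C_2\{\log(t^*/t_2)-2\}.
\]
Hence $e^2t_2<t^*$ and $t_2<\delta^{-2}e^{-2-1/\delta}\le4e^{-4}<0.08$. Since $\kappa_2=0$,
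\[
\theta:=t_2l_2'(t_2)=\frac{pt_2}{2(1+t_2)}<0.1.
\]
The function $l_2(t)/t$ is concave in $\log t$, because $l_2(0)\le0$. Its tangent at $t_2$, evaluated at $t_3$, gives $0\le1+(\theta-1)\log(t_3/t_2)$. So $t_3<e^2t_2$, which implies both $t_3<b$ and $t_3<1$. Then $\kappa_3=0$, and \eqref{signs} gives $p/(1+t_3)>2/t_3$. This means $\delta t_3>2$, a contradiction.

\medskip\noindent\emph{Step 3: counting zeros.} By Step 2, $\Psi$ has at most one positive zero in $[a,b]$, and such a zero is simple. Since $(D-1)h=t^2(h/t)'$, Rolle's theorem shows that $F$ has at most five zeros in $[a,b]$. Here zeros are counted with multiplicity, except that a zero at $t=0$ is counted once. Hence
\[
F_1(t)=\frac{F(t)}{(t-t_1)(t-t_2)^2(t_3-t)}
\]
has at most one zero in $[a,b]$, with multiplicity. Stationarity gives $F_1(t_1)\ge0$ and $F_1(t_3)\ge0$. If $t_1=0$, then $F\sim-C_2t\log t$ as $t\downarrow0$, and $F_1(t_1)=+\infty$.

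A zero of $F_1$ in $(t_1,t_3)$ would be simple and unique, forcing opposite signs at $t_1$ and $t_3$. So $F_1>0$ on $(t_1,t_3)$. If $t_3<b$, then $t_3$ is the only zero of $F_1$ and is simple, so $F_1<0$ on $(t_3,b]$. Likewise $F_1<0$ on $[a,t_1)$ if $t_1>a$.

Thus $F>0$ off the triple, and each positive $t_i$ is a zero of order at most two. By $(*)$, the triple carries the only D-optimal approximate design. This also proves that the stationary triple is unique, and it gives the claim for $n$ divisible by three.

\medskip\noindent\emph{Step 4: large $n$.} Cut $[a,b]$ at the midpoints between the $t_i$ into intervals $I_1,I_2,I_3$. Near a positive $t_i$, $F$ is at least a positive multiple of $(t-t_i)^2$, while $l_j=O(|t-t_i|)$ for $j\ne i$. If $t_1=0$, then near $0$ we have $F\sim-C_2t\log t$ and $l_2,l_3=O(t|\log t|)$. By compactness there is an $\varepsilon>0$ such that
\[
1-\|u\|^2\ge2\varepsilon\sum_{j\ne i}u_j^2\qquad\text{on }I_i,\quad i=1,2,3.
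\]

For each $n$ take a D-optimal exact design, and let $n_i$ be its number of observations in $I_i$. Since $|M|/n^3\ge\Pi(n)/n^3\to1/27$, every weak limit point of these designs is a D-optimal approximate design. By uniqueness, $n_i/n\to1/3$. So there is an $n_0$ such that $\max_in_i\le(1+\varepsilon)\min_in_i$ for all D-optimal designs of size $n\ge n_0$. For $t\in I_i$ we then have
\[
\sum_j\frac{u_j(t)^2}{n_j}\le\frac{\|u\|^2+\varepsilon\sum_{j\ne i}u_j^2}{n_i}\le\frac{1+\|u\|^2}{2n_i}\le\frac1{n_i}.
\]
Summing over the observations gives $\sum_jM_{jj}/n_j\le3$. Hadamard's inequality and the arithmetic--geometric mean inequality yield $|M|\le n_1n_2n_3\le\Pi(n)$. Equality requires $\|u\|=1$ at every observation and nearly equal $n_i$, that is, a balanced design on the triple. \qed

\section*{Appendix C}

\subsection*{Proof of Theorem \ref{limits}(i)}

Rescale so that $\beta_1=1$, and take the triple of Corollary \ref{explicit} with $\delta=1$. It maximizes \eqref{three}, so every design of size four with at most three stimuli has $|M|\le2$. The design $\{0,t_2e^{-\varepsilon},t_2e^{\varepsilon},t_3\}$ has
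\[
M=\operatorname{diag}(1,2,1)+\varepsilon^2D^2(uu^T)(t_2)+O(\varepsilon^4).
\]
At $t_2$ we have $u_1=u_3=Du_2=0$. Hence $|M|=2(1+c\,\varepsilon^2)+O(\varepsilon^4)$, with $c=2(Du_1)^2+2(Du_3)^2+D^2u_2$ evaluated at $t_2$.

We use the formulas for $l_2,l_3$ in the proof of Corollary \ref{explicit}, together with $l_1=1-l_2-l_3$, $1+t_2=3T/(T+2)$ and $1+t_3=3T/(T-2)$. They give
\[
T^2(Du_1)^2=(T-1+e^{-T})^2\Big(\frac{T+2}{3T}\Big)^3,\qquad
T^2(Du_3)^2=\Big(\frac{T-1}{T+1}\Big)^2\frac{T+2}{T-2},
\]
and $T^2D^2u_2=-(T^2+T+1)/3$. The equation for $T$ gives $2.65<T<2.7$, because its right-hand side is $15.8\ldots>e^{2.65}$ at $2.65$ and $14.6\ldots<e^{2.7}$ at $2.7$. Therefore $T^2c>1.06+2.74-3.67>0$, and $|M|>2$ for small $\varepsilon\neq0$. \qed

\subsection*{Proof of Theorem \ref{limits}(ii) and (iii)}

It suffices to find two different maximizers $(t_1,t_2,1)$ and $(\tilde t_1,\tilde t_2,1)$ of \eqref{three}. To see this, suppose that some approximate design with three stimuli is D-optimal. Then the equally weighted designs on both triples are D-optimal. By strict concavity of $\log|M|$, they have the same matrix $M$. With $u$ built from the first triple, $u(\tilde t_1),u(\tilde t_2),u(1)$ is thus an orthonormal basis. Its last element is the third unit vector, so $l_3(\tilde t_1)=l_3(\tilde t_2)=0$. Since $l_3$ has only two zeros, the triples coincide, a contradiction.

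\medskip\noindent(ii) Up to a constant, $v=(1+\lambda t)^p$ with $\lambda=1/\beta_1$. We also allow $\lambda=0$. By \eqref{signs}, $\kappa_3<0$, so every maximizer has $t_3=1$. Let $\Lambda_0$ and $\Lambda_1$ be the sets of $\lambda\ge0$ that have a maximizer with $t_1=0$ and with $t_1>0$, respectively.

Limits of maximizers are maximizers, so $\Lambda_0$ is closed. The set $\Lambda_1$ is closed too. Indeed, along a convergent sequence of maximizers with $t_1\downarrow0$ we would have $l_1'(t_1)\to-\infty$, contradicting $\kappa_1=0$.

For $\lambda=0$ we have $\kappa_1>0$, so $0\in\Lambda_0\setminus\Lambda_1$. As $\lambda\to\infty$, \eqref{three} is $O(\lambda^{2|p|})$ when $t_1=0$, but of order $\lambda^{3|p|}$ at $(\frac13,\frac23,1)$. So $\Lambda_1$ is not empty. Since $[0,\infty)$ is connected, some $\lambda>0$ lies in both sets.

\medskip\noindent(iii) Here $0\le v'/v\le2/(\beta_1+t)$, so \eqref{signs} gives $\kappa_1>0>\kappa_3$. Every maximizer thus has $t_1=0$ and $t_3=1$, and $t_2$ maximizes
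\[
\psi_\lambda(t)=(t\log t)^2\{(\beta_1+t)^{-2}+\lambda(\beta_1+t)^{-1}\}.
\]
With $\beta_1=e^{-12}$ we have $\psi_\lambda(\beta_1)\ge36$ and $\psi_\lambda(e^{-2})\ge0.54\lambda$. On the other hand,
\[
\psi_\lambda(e^{-4})<16+0.3\lambda=\tfrac49\cdot36+\tfrac59\cdot0.54\lambda.
\]
So $e^{-4}$ is never a maximizer. For $\lambda=0$ all maximizers are below $e^{-4}$, because $\psi_0\le16$ on $[e^{-4},1]$. For large $\lambda$ all are above it, because $\psi_\lambda\le\max\psi_0+0.3\lambda$ on $[0,e^{-4}]$. The sets of $\lambda$ with a maximizer on either side are closed and cover $[0,\infty)$. Hence some $\lambda>0$ has maximizers on both sides. \qed

\end{document}
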